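# Sharp limits for distributionally robust simple integer recourse under mean and support information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-sided distributionally robust simple integer recourse (DR-SIR) function is the largest expected rounded-up shortage over all distributions with a given mean and support $[L,U]$. For integer $L,U$ and a mean in $[L+1,U-1]$, Xie and Ahmed represented it with about $U-L$ binary variables and second-order cones, and argued that this order is necessary. We show that one cone and $\lceil\log_2(U-L)\rceil$ binary variables suffice, and that no mixed-integer convex formulation has fewer integer variables.

We then classify the decision version of the two-stage problem, with binary-encoded data, $n$ random variables, and $d$ continuous first-stage variables with linear cost over a polytope. For fixed $d$ and $n$, it is polynomially solvable if $d=1$ or $n\le4$, and NP-hard otherwise. When $d$ is part of the input, it is polynomially solvable for $n=1$ and NP-hard for $n=2$.

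## 1 Introduction

### Background

Simple integer recourse charges a decision for the rounded-up amount by which it misses a random demand [14]. In the distributionally robust model of Xie and Ahmed [21], only shortages are charged, and one solves

$$\min_{x,z}\Big\{c^\top z+\sum_{j=1}^n q_jf_j(x_j):\ z\in Z,\ x=Tz+h\Big\},\qquad f_j(x_j)=\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}\big\lceil(\tilde\xi_j-x_j)_+\big\rceil. \tag{1}$$

Here $Z\subseteq\mathbb R^d$, $q\ge0$, and $\mathcal P_j$ consists of all distributions on $[L_j,U_j]$ with mean $\mu_j$. In the notation of [21], the offset $h$ is obtained by appending a first-stage variable fixed at one, which we do not count in $d$. We keep the two assumptions under which $f_j$ is computed there:

- (A1) $L_j$ and $U_j$ are nonnegative integers.
- (A2) $L_j+1\le\mu_j\le U_j-1$.

Dropping the index $j$, put $N=U-L-1$, $m=\mu-L$ and $t=x-L-1$, so that $1\le m\le N$. Theorem 1 of [21] states that

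$$f(x)=\begin{cases}m-t,&t\le0,\\ m\,g_N(t),&t\ge0,\end{cases}\qquad\text{where}\quad g_N(t)=\frac{\lceil(N-t)_+\rceil}{\lceil(N-t)_+\rceil+t}. \tag{2}$$

We use two consequences throughout. For $t\ge0$, the map $k\mapsto k/(k+t)$ is nondecreasing and concave on $k>-t$. Hence

$$g_N(t)=\min\Big\{\frac{k}{k+t}:\ k\in\mathbb Z_+,\ k+t\ge N\Big\}. \tag{3}$$

Also, writing $\{t\}=t-\lfloor t\rfloor$,

$$g_N(t)=\frac{N-\lfloor t\rfloor}{N+\{t\}}=1-\frac tN+\frac{t\{t\}}{N(N+\{t\})}\qquad(0\le t\le N). \tag{4}$$

From (2), Xie and Ahmed derive a mixed-integer second-order conic (MISOC) formulation with $U-L$ cones and about as many binary variables. This size is exponential in the length of the data. A remark after their Theorem 2 argues that it is unavoidable, on the ground that every discontinuity of $f$ needs its own variable and constraint.

Related work has concentrated on convexification. Convex approximations are available for known distributions [12] and under mean absolute deviation information [18]. Van Beesten, Romeijnders and Morton [19] choose the ambiguity set so that the model becomes tractable, and Zhang, Li and Han [22] give convex relaxations for more general integer recourse. The #P-hardness results for two-stage programs in [5, 9] rest on the difficulty of evaluating an expectation. They do not apply to (1), whose objective is explicit.

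In fixed dimension, linear objectives can be minimized over the integer points of a polytope in polynomial time [13]. Ari and Hildebrand recently extended this to quadratic and cubic objectives (see [3] and the account in [2]), whereas quartic objectives are NP-hard [7]. We know of no earlier determination of the number of integer variables that $f$ requires, or of the complexity of (1) for fixed $n$.

### Contributions

We determine how far the reformulation of [21] can be compressed, and when (1) can be solved efficiently. For the second question we also assume:

- (A3) $Z$ is a nonempty polytope given by linear inequalities, and all data are rational and encoded in binary.

The *decision problem* asks whether some feasible point of (1) has value at most a given rational $\gamma$. Our results are the following.

- The epigraph of $f$ has an MISOC formulation with one cone and $\lceil\log_2(U-L)\rceil$ binary variables, so the linear lower bound suggested in [21] does not hold. The new number of integer variables is exactly optimal, even if general integer variables and arbitrary convex constraints are allowed (Theorem 1).
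- The decision problem has the complexity shown in Table 1 (Theorems 2 and 3).

Table 1: Complexity of the decision problem under (A1)–(A3)

| | $n=1$ | $2\le n\le4$ | $n\ge5$ fixed | $n$ in the input |
|---|---|---|---|---|
| $d=1$ | P | P | P | NP-hard |
| $d\ge2$ fixed | P | P | NP-hard | NP-hard |
| $d$ in the input | P | NP-hard | NP-hard | NP-hard |

The central result is the threshold between four and five random variables. Five DR-SIR functions of two real variables can encode a quadratic congruence. With four, a flatness argument solves the problem in every fixed dimension.

## 2 Mixed-Integer Conic Reformulation

### Main Result

Fix $M\ge U$ and consider the epigraph studied in [21],

$$W=\{(x,w):\ w\ge f(x),\ |x|\le M\}.$$

A *mixed-integer convex formulation* of $W$ is a convex set in the variables $(x,w,y,b)$ whose points with integer $b$ project exactly onto $W$. Let

$$p=\lceil\log_2(U-L)\rceil,\qquad \omega_i=2^{i-1}\ \ (1\le i<p),\qquad \omega_p=N+1-2^{p-1}.$$

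**Theorem 1.** *Assume (A1) and (A2).*

*(a) A point $(x,w)$ with $|x|\le M$ lies in $W$ if and only if there are $b\in\{0,1\}^p$ and $e,v\in\mathbb R$ such that*

$$v=x-L-1+e+\sum_{i=1}^p\omega_ib_i,\qquad v\ge N,\qquad 0\le e\le2Mb_i\quad(i=1,\dots,p), \tag{5a}$$

$$m\sum_{i=1}^p\omega_ib_i^2\le(w-e)\,v. \tag{5b}$$

*(b) Every mixed-integer convex formulation of $W$ has at least $p$ integer variables.*

**Remark:** Since $v>0$, constraint (5b) is a single rotated second-order cone. For the support $[20,80]$ in the numerical example of [21], six binary variables suffice and five integer variables do not. Logarithmic encodings of disjunctions are well known [20]. Here the constraints shrink as well, because $b_i=b_i^2$ turns the numerator in (3) into a sum of squares. Part (b) applies the midpoint argument of Lubin, Vielma and Zadik [15].

### Proof of Theorem 1

The proof has three steps.

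(i) The weights $\omega_i$ are positive and sum to $N$. Since $\omega_p\le2^{p-1}$, their subset sums are exactly $0,\dots,N$. Given $(x,w)\in W$, take $e=(-t)_+$ and choose $b$ with $\sum_i\omega_ib_i=\min\{N,\lceil(N-t)_+\rceil\}$. If $e>0$, then every $b_i$ equals one and $e\le M+L+1\le2M$. Thus (5) follows from (2).

(ii) Conversely, let (5) hold and put $k=\sum_i\omega_ib_i=\sum_i\omega_ib_i^2$.

*Case 1: $k<N$.* Some $b_i$ is zero, so $e=0$ and $t\ge N-k>0$. By (5b) and (3), $w\ge mk/(k+t)\ge f(x)$.

*Case 2: $k=N$.* Then $e\ge(-t)_+$ and $w\ge e+mN/(N+t+e)$. Since $m\le N$, this bound is nondecreasing in $e$ on that range. At $e=(-t)_+$ it equals $m-t$ if $t\le0$, and $mN/(N+t)$ if $t\ge0$. In both cases it is at least $f(x)$.

This proves (a).

(iii) For real $\kappa\in[0,N]$, define

$$t(\kappa)=N-\kappa+\frac{\kappa}{2N},\qquad \psi(\kappa)=\frac{\kappa}{\kappa+t(\kappa)}=\frac{\kappa}{N+\kappa/(2N)}.$$

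Then $t(\kappa)\in[0,N]$, and $\psi$ is strictly concave. If $\kappa$ is an integer, then $\lceil N-t(\kappa)\rceil=\kappa$, so $g_N(t(\kappa))=\psi(\kappa)$. If $\kappa\in\frac12+\mathbb Z$, the ceiling is $\kappa+\frac12$, so $g_N(t(\kappa))\ge\psi(\kappa)$.

It follows that the $N+1$ points

$$\big(L+1+t(k),\ m\psi(k)\big),\qquad k=0,\dots,N,$$

lie in $W$. By strict concavity, the midpoint of any two lies strictly below the graph of $f$.

Lift these points to a formulation with $p'$ integer variables. If $2^{p'}<N+1$, two lifts have integer parts that agree modulo 2. Their midpoint is then feasible and projects outside $W$, a contradiction. Hence $2^{p'}\ge U-L$. ∎

## 3 Hardness

### Main Result

By Theorem 1, problem (1) has a formulation of polynomial size. We now show that it remains hard when very few DR-SIR functions are present.

**Theorem 2.** *Under (A1)–(A3), the decision problem is NP-hard in each of the following cases, even if $L_j=0$ and $\mu_j=1$ for all $j$:*

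*(a) $d=2$, $n=5$, and $Z$ is a rectangle;*

*(b) $n=2$ and $d$ is part of the input;*

*(c) $d=1$ and $n$ is part of the input.*

Adding unused variables and terms with $q_j=0$ gives the other hard entries of Table 1.

**Remark:** Parts (a) and (b) need both the rounding and the ambiguity. Without rounding, (1) is a linear program. If each $\tilde\xi_j$ has a known two-point distribution, the model is a mixed-integer linear program with $2n$ integer variables, which is polynomially solvable for fixed $n$ and arbitrary $d$ [13]. Our reductions use numbers of exponential magnitude, and we do not claim strong NP-hardness.

### Proof of Theorem 2

An *$n$-term function* on a polytope is a function

$$\ell(z)+\sum_{j=1}^nq_jg_{N_j}(t_j(z))$$

with rational data, where $\ell$ and the $t_j$ are affine, $t_j\ge0$ on the polytope, $q_j\ge0$, and the $N_j$ are positive integers. By (2), it is the objective of an instance of (1) with $L_j=0$, $\mu_j=1$ and $U_j=N_j+1$, up to a constant that can be moved into $\gamma$.

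The following lemma spends one term on each ratio and one on each integrality requirement.

**Lemma 1.** *Let $X\subset\mathbb R^r_+$ be a box with integer vertices, and let*

$$G(y)=\ell(y)+\sum_{i=1}^s q_i\frac{k_i(y)}{1+\delta_i(y)}.$$

*Here $q_i\ge0$ is rational, $\ell$ and $\delta_i$ are rational affine functions, and $k_i$ is affine with integer coefficients. Suppose we are given positive integers $N_i$ with $0\le k_i\le N_i$ and $|\delta_i|\le1/(4N_i)$ on $X$. Then one can construct in polynomial time an $(r+s)$-term function $\widehat G$ such that $\widehat G(y)\ge G(\lfloor y\rfloor)$ on $X$, with equality at integer points.*

*Proof.* Put $t_i=(N_i+\frac12)(1+\delta_i)-k_i$. On $X$,

$$t_i=N_i-k_i+\sigma_i,\qquad \sigma_i=\tfrac12+(N_i+\tfrac12)\delta_i\in[\tfrac18,\tfrac78].$$

So $t_i>0$, and at integer points $\{t_i\}=\sigma_i$ and $\lceil(N_i-t_i)_+\rceil=k_i$. Therefore

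$$G_0=\ell+\sum_iq_i(N_i+\tfrac12)\,g_{N_i}(t_i)$$

agrees with $G$ at integer points.

The function $g_N$ has values in $[0,1]$ and is 1-Lipschitz between consecutive integers. Hence $|g_N(t')-g_N(t)|\le8|t'-t|$ whenever $t,t'\ge0$ and $\{t\}\in[\frac18,\frac78]$. This gives

$$G_0(y)\ge G(\lfloor y\rfloor)-\Lambda\sum_{l=1}^r\{y_l\},\qquad \Lambda=\|\nabla\ell\|_\infty+8\sum_iq_i(N_i+\tfrac12)\|\nabla t_i\|_\infty .$$

Choose an integer $N$ with $y_l+1\le N$ on $X$ for all $l$. By (4),

$$\pi(y_l):=N(N+1)\Big[g_N(y_l+1)-1+\frac{y_l+1}{N}\Big]=\frac{(N+1)(y_l+1)\{y_l\}}{N+\{y_l\}}.$$

This is at least $\{y_l\}$ and vanishes at integers. Take $\widehat G=G_0+\Lambda\sum_l\pi(y_l)$. ∎

**Part (a).** Given positive integers $a,b,C$, it is NP-complete to decide whether $u^2\equiv a\pmod b$ has an integer solution with $1\le u\le C$ [16]. We may assume $0\le a<b$. We may also assume $a\le C^2$, since otherwise the answer is no. Let

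$$Z=[1,C]\times\big[0,\lfloor(C^2-a)/b\rfloor\big],\qquad Y=a+bv\quad\text{for }(u,v)\in Z.$$

As in [7], the question is whether $(Y-u^2)^2$ vanishes at an integer point of $Z$. We approximate this quartic by three ratios that satisfy Lemma 1.

(i) Put $D=100C^5$ and $\eta=C/D\le1/100$. Define the affine functions

$$\alpha=u/D,\qquad \beta=Y/D^2,\qquad \lambda=(2+\eta)\beta-(2+2\eta)\alpha .$$

On $Z$ we have $0\le\alpha\le\eta$, $0\le\beta\le\eta^2$ and $|\lambda|\le2.02\eta$. Consider

$$H=\frac{(1+\eta)\alpha}{1+\beta-\alpha}+\frac{\eta-\alpha}{1+\beta+\alpha}+(\alpha+\beta)\lambda-\eta+\eta\beta .$$

The two fractions add up to $A/(1+\rho)$, where

$$A=\eta(1+\beta)+(2+\eta)\alpha^2+\eta\alpha\beta,\qquad \rho=2\beta+\beta^2-\alpha^2 .$$

Substituting $1/(1+\rho)=1-\rho+\rho^2/(1+\rho)$ and expanding gives the identity

$$H=2(\beta-\alpha^2)^2-2\alpha^2\beta^2-\eta(\alpha^2+\alpha\beta+\beta)\rho+\frac{A\rho^2}{1+\rho}. \tag{6}$$

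Both $|\rho|$ and $\alpha^2+\alpha\beta+\beta$ are at most $2.01\eta^2$, and $0\le A/(1+\rho)\le1.1\eta$. So the last three terms of (6) have total absolute value at most $10\eta^5$.

(ii) Let $k_3=Du+Y=D^2(\alpha+\beta)$. In $H$, replace the product $(\alpha+\beta)\lambda$ by

$$\frac{k_3}{1-\lambda/D^2}-k_3=\frac{(\alpha+\beta)\lambda}{1-\lambda/D^2}.$$

The change is $(\alpha+\beta)\lambda^2/(D^2-\lambda)$, which lies in $[0,5\eta^5]$ because $1/D\le\eta$. Multiplying the result by $D^4$ gives

$$G=D^3(1+\eta)\frac{u}{1+\beta-\alpha}+D^3\frac{C-u}{1+\beta+\alpha}+D^4\frac{k_3}{1-\lambda/D^2}-D^4(k_3+\eta-\eta\beta).$$

By the two error bounds,

$$\big|G-2(Y-u^2)^2\big|\le15D^4\eta^5=0.15\qquad\text{on }Z. \tag{7}$$

(iii) Lemma 1 applies to $G$ with numerators $u$, $C-u$, $k_3$ and with $N_1=N_2=C$, $N_3=2CD$. Indeed, $|\beta\pm\alpha|\le2\eta\le1/(4C)$ and $4N_3|\lambda|/D^2\le17\eta^2\le1$.

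We obtain a five-term function $\widehat G$ whose minimum over $Z$ equals the minimum of $G$ over $Z\cap\mathbb Z^2$. By (7), this minimum is at most $0.15$ if the congruence is solvable, and at least $1.85$ otherwise. All data have polynomial length, so $\gamma=1$ completes the reduction.

**Part (b).** Two terms can simulate one concave square. Minimizing a linear function minus a square over a polytope is NP-hard [17]. We need a version with a gap and an integral witness, which we derive from Partition [8]: given positive integers $a_1,\dots,a_p$, are there signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_ia_i=0$?

(i) Let $B=6\sum_ia_i$ and $z_0=0$, and define

$$Z=\Big\{z\in\mathbb R^p:\ |z_i|\le B^i+z_{i-1}\ \ (1\le i\le p),\quad \Big|\sum_ia_iz_i/B^i\Big|\le\tfrac13\Big\}.$$

This polytope contains the origin. By induction, the first group of constraints implies $|z_i|+1\le2B^i$. Put

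$$\Phi(z)=\sum_{i=1}^p\big[(B^i+z_{i-1})^2-z_i^2\big]=\sum_{i=1}^p\big(B^{2i}+2B^iz_{i-1}\big)-z_p^2 .$$

Each bracket is nonnegative on $Z$.

If $\sigma$ solves Partition, set $z_i=\sigma_i(B^i+z_{i-1})$. Then $|z_i/B^i-\sigma_i|\le2/B$, so $z$ is an integer point of $Z$ with $\Phi(z)=0$.

Conversely, suppose $z\in Z$ and $\Phi(z)\le1$. Each bracket is at most one, so $0\le B^i+z_{i-1}-|z_i|\le1$. Hence $\big||z_i|-B^i\big|\le2B^{i-1}$. The signs $\sigma_i$ of the $z_i$ then satisfy $|\sum_i\sigma_ia_i|\le\frac13+\frac13$, and so they solve Partition.

(ii) Let $K=4B^p$ and $u=z_p+2B^p\in[0,K]$. Then $\Phi=\ell(z)-u^2$ with $\ell$ affine. For $\epsilon=1/(4K^3)$, the function

$$G(u)=\frac1\epsilon\Big(\frac{u}{1+\epsilon u}-u\Big)=-\frac{u^2}{1+\epsilon u}$$

lies between $-u^2$ and $-u^2+\frac14$ on $[0,K]$. Lemma 1, with $N_1=K$, gives a two-term function $\widehat G$ with $\widehat G(u)\ge-\lfloor u\rfloor^2\ge-u^2$.

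Thus $\ell(z)+\widehat G(u)$ is at least $\Phi$ on $Z$, and at most $\Phi+\frac14$ at integer points. It takes a value at most $1$ exactly when the Partition instance is solvable.

**Part (c).** This part uses only the ceiling function. We reduce from Simultaneous Incongruences [8, AN2]: given positive integers $a_i\le b_i$ for $i=1,\dots,p$, is there an integer $z$ with $z\not\equiv a_i\pmod{b_i}$ for all $i$?

Let $B=\prod_ib_i$, $Z=[0,B]$ and $K=2B+1$, and put

$$y_i^\pm=B+\frac{1\pm(z-a_i)}{b_i}\in[0,K].$$

The number $\lceil y_i^+\rceil+\lceil y_i^-\rceil-2B-1$ counts the integers in $(z-1,z+1)$ that are congruent to $a_i$ modulo $b_i$. The sum of these counts has minimum zero over $Z$ for a yes-instance, and at least one otherwise.

Take $N=4pK$. For $0\le y\le K$, formula (2) gives $0\le\lceil y\rceil-Ng_N(N-y)\le K/N$. Replacing each ceiling by $Ng_N(N-y)$ therefore lowers the sum by at most $\frac12$. The result is a $2p$-term function, and $\gamma=0$ separates the two cases. ∎

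## 4 Polynomial Algorithms

### Main Result

Every entry of Table 1 not covered by Theorem 2 is tractable.

**Theorem 3.** *Under (A1)–(A3), the decision problem is solvable in polynomial time*

*(a) if $n=1$, with $d$ part of the input;*

*(b) for every fixed pair $(d,n)$ with $d=1$ or $n\le4$.*

In these cases, bisection on $\gamma$ gives the optimal value to additive accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

**Remark:** The tractability of $n=3,4$ is not a property of the objective alone. If $z$ is required to be integer, the two terms $\pi$ in the proof of Theorem 2(a) can be dropped, and $d=2$, $n=3$ is already NP-hard. The algorithm exploits the fact that the only integer variables are the numbers $k$ in (3). For fixed $z$, these range over a box on which the objective is concave.

### Proof of Theorem 3

**Part (a).** Regard $f$ as a function of $t$. Let $\varphi(t)$ be the least value of $c^\top z$ over the points of $Z$ that give this $t$. It is convex and piecewise linear on an interval $I$. By (2) and (4), the convex function

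$$\check f(t)=\max\{m-t,\ m(1-t/N),\ 0\}$$

satisfies $\check f\le f$, with equality at integers and outside $(0,N)$.

Find a minimizer $t^*$ of $\varphi+q\check f$ by linear programming. If $t^*\notin(0,N)$, it also minimizes $\varphi+qf$. Otherwise let $i=\lfloor t^*\rfloor$. For $t\in I$ with $t\le i$, convexity gives

$$\varphi(t)+qf(t)\ge\varphi(t)+q\check f(t)\ge\varphi(i)+q\check f(i)=\varphi(i)+qf(i).$$

The same argument applies to $t\ge i+1$, so only $J=I\cap[i,i+1]$ matters.

If $i+1\in I$, test this point by linear programming. On $[i,i+1)$ the objective equals the convex function

$$\varphi(t)+\frac{qm(N-i)}{N-i+t},$$

and at $i+1$ it is at most this function. It remains to test whether this function is at most $\gamma$ somewhere on $J$.

The breakpoints of $\varphi$ come from vertices of $Z$, so they are rationals of polynomial length. Ternary search, with polynomially many linear programs, confines a minimizer to an interval containing at most one rational of that length. Continued fractions find that rational if it exists. On each side of it, $\varphi$ is affine and is determined by two evaluations. The test is then a quadratic inequality in one variable. This proves (a).

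**Part (b).** We use three standard results. A *formula* means a first-order formula over the reals with a fixed number of variables and rational polynomials of bounded degree.

- **(T1)** [4, Chapter 14] Quantifiers can be eliminated from a formula in polynomial time. In particular, a subset of $\mathbb R$ defined by a formula can be listed as a union of intervals with algebraic endpoints. Nonzero finite endpoints have absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.
- **(T2)** [11] If a formula defines a convex set, one can find an integer point in that set, or decide that there is none, in polynomial time.
- **(T3)** (Flatness; see [10].) If a nonempty compact convex set in $\mathbb R^r$ has no integer point, then for some nonzero $\pi\in\mathbb Z^r$ the function $\pi^\top w$ varies on it by at most a constant $\mathrm{Flt}(r)$.

We also need a compactness statement.

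**Lemma 2.** *Let $\Omega\subseteq\mathbb R^s$ be nonempty and open, and let $\mathcal C$ be a closed, not necessarily convex, cone of polynomials of bounded degree. Suppose every nonzero member of $\mathcal C$ is negative somewhere in $\Omega$. Then there is $\varepsilon>0$ such that every member of $\mathcal C$ is nonpositive on some translate of $[-\varepsilon,\varepsilon]^s$ contained in $\Omega$.*

*Proof.* For each nondegenerate closed cube in $\Omega$, the polynomials that are negative on the whole cube form an open set. These sets cover the members of $\mathcal C$ of norm one, which form a compact set. Take a finite subcover, and let $\varepsilon$ be the smallest half-side that occurs. The zero polynomial is nonpositive on any cube. ∎

The algorithm is developed in six steps. Constants depend only on $d$ and $n$.

(i) *Lifting.* Split $Z$ into at most $3^n$ polytopes according to whether each $t_j(z)$ lies in $(-\infty,0]$, $[0,N_j]$ or $[N_j,\infty)$. In the two outer ranges $f_j$ is affine and joins the linear cost, which only decreases $n$. So we may assume $0\le t_j\le N_j$ on $Z$ for all $j$.

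Let $\ell$ be the affine part of the objective minus $\gamma$. Put $D_j(z,k)=k_j+t_j(z)$, and define

$$F(z,k)=\ell(z)+\sum_jq_jm_j\frac{k_j}{D_j(z,k)},$$

$$Q=\{(z,k):z\in Z,\ N_j\le D_j\le N_j+1\ \ \forall j\},\qquad S=\{(z,k)\in Q:F(z,k)\le0\}.$$

By (3), the answer is yes exactly when $S$ has a point with $k\in\mathbb Z^n$. Call such a point a *solution*. On $Q$ the denominators are positive, and $F$ is concave in $k$ for each fixed $z$.

(ii) *Cells.* We subdivide $Q$ geometrically by its slacks, a device from the study of integer hulls [6] that is also used in [3]. Let $\sigma_i\ge0$ be the inequalities defining $Q$.

If a solution $(\bar z,\bar k)$ exists, consider the $\tau\in(0,1]$ for which some $(z,\bar k)\in S$ has every slack either zero or at least $\tau$. They form a nonempty interval with left endpoint zero. Since $\bar k$ has polynomial length, (T1) bounds its right endpoint from below. So we can fix in advance a rational $\theta>0$ of polynomial length such that, if there is a solution, there is one with all slacks in $\{0\}\cup[\theta,\infty)$.

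A *cell* is a polytope

$$R=\{(z,k):\ \lambda_i\le\sigma_i\le\tfrac32\lambda_i\ \ \forall i\},\qquad \lambda_i\in\{0,\ \theta,\ \tfrac32\theta,\ (\tfrac32)^2\theta,\dots\}.$$

Slacks on $Q$ are at most $2^{\mathrm{poly}}$, so only polynomially many levels $\lambda$ are relevant. The arrangement of the hyperplanes $\sigma_i=\lambda$ in $\mathbb R^{d+n}$ can be enumerated in polynomial time. Each of its faces with all slacks in $\{0\}\cup[\theta,\infty)$ lies in a cell, and we keep one cell per such face. If a solution exists, one of these cells contains a solution.

On a cell, $\sigma_i$ is at least $\lambda_i$ and varies by at most $\lambda_i/2$. Hence

$$R+2(R-R)\subseteq Q. \tag{8}$$

(iii) *Subproblems and pieces.* Fix a cell $R$. A subproblem is given by a substitution $k=k^0+Bw$, $w\in\mathbb R^r$, where $k^0$ and $B$ are integral and $B$ has rank $r$. Initially $r=n$ and $k=w$. We regard $Q,R,S,F$ as objects in the variables $(z,w)$. This preserves (8) and the concavity of $F$.

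We construct a recursive test with two properties:

- It answers yes if $S\cap R$ has a point with integer $w$.
- It answers yes only if $S$ has a point with integer $w$.

Running it on all cells solves the problem. If $r\le1$, apply (T1) to the projection of $S$ on $w$ and look for an integer. Assume from now on that $r\ge2$.

For fixed $z$, the section $\{w:(z,w)\in R\}$ is empty or is a polytope described by lower and upper bounds on $D_1,\dots,D_n$. At a vertex, $r$ of the $D_j$, with linearly independent rows of $B$, are at one of their bounds. So every vertex has the form $v(z)$, where $v$ is one of at most $2^r\binom nr$ rational affine maps. Along the graph of each such map, $r$ of the denominators are constant.

For each $v$, define the compact set

$$\Sigma_v=\{z:\ (z,v(z))\in S\cap R\}.$$

If $n\le4$, the *pieces* are the nonempty sets $\Sigma_v$. If $n\ge5$, then $d=1$, and the pieces are the connected components of the sets $\Sigma_v$. In that case $\Sigma_v$ is cut out of an interval by one polynomial inequality of degree at most $n+1$. It therefore has a bounded number of components, which (T1) separates by rational points.

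In both cases there are boundedly many pieces. Each is defined by a formula and comes with its map $v$. Let

$$\Delta=\{w-w':\ (z,w),(z,w')\in R\text{ for some }z\}.$$

This is a polytope symmetric about the origin, and $\{0\}\times\Delta\subseteq R-R$.

If $(z,w)\in S\cap R$, then by concavity $F\le0$ at some vertex of the section at $z$. Therefore

$$w\in E_\Sigma:=v(\Sigma)+\Delta\qquad\text{for some piece }\Sigma. \tag{9}$$

The next two steps show that the projection of $S$ on $w$ contains a translate of $\varepsilon\operatorname{conv}E_\Sigma$, for a constant $\varepsilon>0$.

(iv) *A large convex set on the graph of $v$.* Fix a piece $\Sigma$, and put $K=\operatorname{conv}\Sigma$ and $K'=K-K$. The graph of $v$ over $K$ lies in $R$. So by (8),

$$(z,v(z)+\omega)\in Q\qquad\text{for all }z\in K+K',\ \omega\in\Delta. \tag{10}$$

We claim that for a constant $\varepsilon_1\in(0,\frac12]$ and some $z^0$,

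$$z^0+\varepsilon_1K'\subseteq K+K'\qquad\text{and}\qquad F(z,v(z))\le0\ \text{ on }z^0+\varepsilon_1K'. \tag{11}$$

If $\Sigma$ is a point or an interval, take $z^0$ to be its midpoint.

Otherwise $n\le4$. Since $r\ge2$, at most two denominators vary along the graph of $v$. Clearing them gives a polynomial of degree at most three that has the sign of $F(z,v(z))$ on $K+K'$.

Let $s=\dim K$, and choose an $s$-simplex $\Gamma$ of largest volume with vertices in $\Sigma$. Use affine coordinates on the affine hull of $K$ in which these vertices are $0,e_1,\dots,e_s$. By maximality, $K\subseteq[-1,1]^s$. Let $\Omega$ be the interior of $\Gamma+(\Gamma-\Gamma)$, so that $\Gamma\subset\Omega\subseteq K+K'$.

Our polynomial belongs to the closed cone $\mathcal C$ of polynomials of degree at most three that are nonpositive at $0,e_1,\dots,e_s$. To verify the hypothesis of Lemma 2, suppose $P\in\mathcal C$ is nonnegative on $\Omega$. On the line through two zeros of $P$ in $\Omega$, both zeros are double roots, so $P$ vanishes on that line. The zero set of $P$ in $\Omega$ is therefore convex, a known property of local minima of cubics [1]. It contains the vertices of $\Gamma$, hence all of $\Gamma$, and so $P=0$.

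Lemma 2 now gives a cube of constant size in $\Omega$ on which $F(z,v(z))\le0$. Since $K'\subseteq[-2,2]^s$, this proves (11).

(v) *Thickening in the directions of $\Delta$.* On $V=\varepsilon_1K'\times\Delta$, define

$$P(\zeta,\omega)=\Big(F\prod_jD_j\Big)\big(z^0+\zeta,\ v(z^0+\zeta)+\omega\big).$$

This is a polynomial of degree at most $n+1$. By (10), the argument on the right lies in $Q$, so $P$ has the sign of $F$. By (11) and concavity,

$$\min\{P(\zeta,\omega),\,P(\zeta,-\omega)\}\le0\qquad\text{on }V. \tag{12}$$

We claim that $P\le0$ on a translate of $\varepsilon_2V$ contained in $V$, for a constant $\varepsilon_2>0$. This is clear if $V$ is a point, so let $s=\dim V\ge1$. From each of the symmetric convex sets $\varepsilon_1K'$ and $\Delta$, choose a basis of its span with largest absolute determinant. In the resulting coordinates,

$$\Omega:=(-1/s,1/s)^s\subseteq V\subseteq[-1,1]^s.$$

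The polynomials of degree at most $n+1$ that satisfy (12) on $\Omega$ form a closed cone. If a member $P$ is nonnegative on $\Omega$, then $P(\zeta,\omega)P(\zeta,-\omega)$ vanishes on $\Omega$, which forces $P=0$. Lemma 2 proves the claim. Only finitely many dimensions occur in (iv) and (v), so $\varepsilon_1$ and $\varepsilon_2$ can be chosen uniformly.

Projecting on $w$, we find that the projection of $S$ contains a translate of

$$\varepsilon_2\big(\varepsilon_1(v(K)-v(K))+\Delta\big).$$

Since $\operatorname{conv}E_\Sigma=v(K)+\Delta$, it contains a translate of $\varepsilon\operatorname{conv}E_\Sigma$ with $\varepsilon=\varepsilon_1\varepsilon_2$.

(vi) *Branching.* Fix an integer $\Theta\ge\max_{r\le n}\mathrm{Flt}(r)/\varepsilon$. For each piece, search for a nonzero integer point in the symmetric convex set

$$\{\pi\in\mathbb R^r:\ \pi^\top(w-w')\le\Theta\ \text{ for all }w,w'\in E_\Sigma\}.$$

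This takes $r$ calls to (T2), with $\pi_i\ge1$ added in the $i$th call.

*Case 1: some piece has no such point.* Then $\varepsilon\operatorname{conv}E_\Sigma$ has width greater than $\mathrm{Flt}(r)$ in every nonzero integer direction. By (T3), each of its translates contains an integer point. By (v), $S$ has a point with integer $w$, and we answer yes.

*Case 2: every piece has such a point $\pi$.* We may take $\pi$ primitive. The function $\pi^\top w$ takes at most $\Theta+1$ integer values on $E_\Sigma$, and (T1) lists them. For each piece and each value, parametrize the integer points of the corresponding hyperplane by $\mathbb Z^{r-1}$ and run the test recursively. Answer yes if any call does. By (9), every point of $S\cap R$ with integer $w$ is passed to some call.

Both properties in (iii) follow by induction on $r$. The recursion has bounded depth and bounded branching, and each level increases the encoding length polynomially. As there are polynomially many cells, the total time is polynomial. ∎

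**Remark:** Step (iv) locates the threshold. With five random variables and $r=2$, three denominators can vary, and the polynomial has degree four. A nonnegative quartic can vanish along a parabola without vanishing on its convex hull. Identity (6) reproduces this behavior to the accuracy that the reduction needs.

## 5 Conclusions and Future Research

Under (A1) and (A2), the one-sided DR-SIR function needs exactly $\lceil\log_2(U-L)\rceil$ integer variables, and one second-order cone suffices at that minimum. Under (A3) as well, Table 1 gives the complexity of the two-stage decision problem for every combination of $d$ and $n$.

The algorithm of Theorem 3(b) is theoretical, since its constants come from compactness. A version with explicit and moderate constants would be useful. The hardness results extend at once to the two-sided model, which contains (1) as the case of zero surplus costs. We have not determined whether the polynomial cases survive when surpluses are also charged.
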